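\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pr}{pr}

\title{A global Morse lemma for \\ cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}
\begin{abstract}
We ask what the signs of the multipliers at nondegenerate M-stationary points reveal about a cardinality-constrained optimization problem (CCOP). A problem in general position is called tight if it has just one M-stationary point per feasible support, as strictly convex problems do. We show that the signs of a tight CCOP obey an acyclicity rule. If the cardinality constraint is the only constraint, we obtain a complete classification. Every acyclic sign pattern is realized by an explicit normal form. Signs and stationary values determine the problem up to a global, sparsity-preserving change of coordinates. The signs alone determine it up to deformation within general position. Finally, we characterize hidden convexity. All tight problems are convex in suitable coordinates only for sparsity level one, and all of them can be deformed into convex ones only for levels one and two. From level three on, there are minimal obstructions to hidden convexity with arbitrarily many variables.
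\end{abstract}

{\bf Keywords: cardinality constraint, nondegenerate M-stationarity, Morse lemma, unique sink orientation, hidden convexity}

\vspace{2ex}
{\bf MSC-classification: 90C26, 90C31, 57R70}

\section{Introduction}

This paper deals with cardinality-constrained optimization problems of the form
\[
\mbox{CCOP}: \quad \min_x \,\, f(x) \quad \mbox{s.\,t.} \quad x \in M=\left\{x\in\R^n \,\left|\, h(x)=0,\ g(x)\ge 0,\ \|x\|_0\le s\right.\right\},
\]
where $\|x\|_0$ is the number of non-zero entries of $x$. The functions $f$, $h=(h_p)$, $g=(g_q)$ are smooth, i.\,e. of class $C^\infty$, and $1\le s\le n$. For $s=n$ the cardinality constraint is void, but the notions below keep their meaning and describe all sparsity levels at once.

\cite{ls:2021} proved that the M-stationary points of a CCOP in general position are nondegenerate. The part of nondegeneracy which is specific to CCOP is their condition ND3: if the cardinality constraint is inactive, the multipliers of the zero entries do not vanish. The \emph{signs} of these multipliers play no role in their theory. They are absorbed by the coordinates of the local Morse Lemma, and they affect neither the M-index nor the attached cells. Yet they cannot change while a problem is deformed within general position. Which signs can occur? And, apart from signs, what distinguishes one problem in general position from another?

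We study these questions for \emph{tight} problems. These have the least conceivable number of M-stationary points, namely one for each feasible support. Strictly convex problems in general position, such as sparse least squares with a matrix of full column rank, are tight. Our results are the following. The first one holds for general constraints, the others concern the case where $h$ and $g$ are absent.
\begin{itemize}
\item[(i)] The signs of a tight CCOP satisfy a qualitative version of the gradient inequality, see Theorem \ref{thm:sign}. It says that the stationary values increase along a digraph which is defined by the signs. In particular, this digraph is acyclic.
\item[(ii)] There is no other restriction. Each acyclic sign pattern is realized, with any compatible stationary values, by an explicit normal form, see Theorem \ref{thm:normal}.
\item[(iii)] There is no other invariant. Two tight problems differ by a global change of coordinates if and only if they have the same signs and stationary values, see Theorem \ref{thm:morse}. They are joined by a nondegenerate homotopy if and only if they have the same signs, see Theorem \ref{thm:homotopy}. For $s=n$ the homotopy classes correspond bijectively to the acyclic unique sink orientations of the $n$-cube, see Proposition \ref{prop:uso}.
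\item[(iv)] A tight problem is strictly convex in suitable coordinates if and only if a finite bilinear system is solvable, see Theorem \ref{thm:convex}. For $s<n$ this is always so exactly if $s=1$, and every homotopy class contains a strictly convex problem exactly if $s\le 2$, see Theorem \ref{thm:threshold}. For $s\ge3$ hidden convexity cannot be tested on subproblems of bounded size, see Theorem \ref{thm:obstruction}.
\end{itemize}

We relate this to earlier work. Critical point theory under a cardinality constraint is due to \cite{ls:2019,ls:2020,ls:2021,ls:2022}. It provides local normal forms and the homotopy types of lower level sets. Global normal forms are known in unconstrained optimization. There, a coercive function whose only critical point is nondegenerate becomes $\|y\|^2$ plus a constant after a diffeomorphism, see \cite{bcr:2026} and, for a precursor, \cite{gsw:1999}. The space of such functions is weakly contractible by Appendix A of \cite{kvalheim:2025}. Thus, there is one class, and it is convex. Our results describe what replaces this statement when all coordinate subspaces have to be respected simultaneously. We borrow from that literature the idea of spreading a Morse chart along a descent flow.

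On the combinatorial side, unique sink orientations go back to \cite{sw:1978} and \cite{szabo:2001}. \cite{gs:2006} derive one from the minimizers of a strictly convex function on the coordinate subspaces, which is the closest predecessor of (i). Their orientation lives on the cube of supports, ours on the cube of orthants. A sign rule for nested least squares estimates appears in \cite{leamer:1975}, and \cite{lawrence:1983} studies the sets of orthants which a convex set can meet. Results (ii)--(iv) are in the spirit of the topological representation of oriented matroids by \cite{fl:1978}, with convexity in the role of linear realizability. We do not know of earlier versions of them.

Section \ref{sec:signs} introduces sign patterns, and Section \ref{sec:normal} realizes them. The classification is proved in Section \ref{sec:morse} and applied to hidden convexity in Section \ref{sec:convex}.

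As for notation, we put $[n]=\{1,\ldots,n\}$, $\cS=\{K\subset[n] \mid |K|\le s\}$, $K+j=K\cup\{j\}$, and $K-j=K\backslash\{j\}$. The subspace $\R^K$ is spanned by the coordinate vectors $e_j$, $j\in K$, and $x_K$ is the projection of $x$ onto it. Further, $\R^{n,s}=\{x \in \R^n \mid \|x\|_0\le s\}$ and $\HH^m=[0,\infty)^m$. A map is sign-preserving if it preserves the sign ($+$, $-$ or $0$) of every entry. KKT stands for Karush-Kuhn-Tucker.

\section{Sign patterns}
\label{sec:signs}

A point $\bar x\in M$ with support $K$ is \emph{M-stationary}, see \cite{bks:2016}, if there are multipliers with
\[
\nabla f(\bar x)=\sum_p\lambda_p\nabla h_p(\bar x)+\sum_q\mu_q\nabla g_q(\bar x)+\gamma,\qquad \mu_q\ge0,\quad \mu_qg_q(\bar x)=0,\quad \gamma_K=0.
\]
The constraint qualification CC-LICQ from \cite{cks:2016} asks for the linear independence of the gradients of all $h_p$, of the active $g_q$, and of the $e_j$, $j\notin K$.

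\begin{definition}[Nondegeneracy, \cite{ls:2021}]
The M-stationary point $\bar x$ is nondegenerate if it satisfies
\begin{itemize}
\item[] ND1: CC-LICQ,
\item[] ND2: $\mu_q>0$ for all active $g_q$,
\item[] ND3: if $|K|<s$, then $\gamma_j\ne0$ for all $j\notin K$,
\item[] ND4: the Hessian of the Lagrange function is nonsingular on the orthogonal complement of the vectors listed in CC-LICQ.
\end{itemize}
\end{definition}

\begin{definition}[Tightness]
CCOP is tight if its lower level sets are compact, CC-LICQ holds on $M$, all M-stationary points are nondegenerate, and no two of them have the same support.
\end{definition}

Let $K\in\cS$ with $M\cap\R^K\ne\emptyset$. Under the first three conditions, $f$ has a minimizer on $M\cap\R^K$. It is M-stationary with $\gamma_K=0$, so its support is all of $K$ by ND3. Tightness says that this point is unique and that there are no further M-stationary points. We denote it by $x^K$, its multiplier $\gamma$ by $\gamma^K$, and its \emph{stationary value} by $v(K)=f(x^K)$.

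In a strictly convex problem, $v(L)\le v(K)$ and $L\ne K$ imply $\sum_j\gamma^K_jx^L_j<0$. Tightness still guarantees one negative summand.

\begin{theorem}[Sign rule]
\label{thm:sign}
Let $x^K\ne x^L$ be M-stationary points of a tight CCOP with $K\cup L\in\cS$. If $v(L)\le v(K)$, then $\gamma^K_jx^L_j<0$ for some $j\in L\backslash K$. In particular, $\gamma_j^Kx_j^{K+j}<0$ whenever $|K|<s$ and $j\notin K$.
\end{theorem}

\begin{proof}
Put $D=L\backslash K$. For $\tau\in\{\pm1\}^D$ we consider the nonlinear program
\[
P(\tau):\quad \min_x\,\, f(x)\quad\mbox{s.\,t.}\quad x\in M\cap\R^{K\cup L},\quad \tau_jx_j\ge0,\ j\in D.
\]
It satisfies LICQ, and $x^K$ is feasible. Hence, it has a minimizer, and every minimizer is a KKT point. A KKT point of $P(\tau)$ is M-stationary with $\gamma_K=0$. By ND3, it equals $x^N$ for some $K\subset N\subset K\cup L$. The set $N$ determines $\tau$. Indeed, $\tau_j=\sign x_j^N$ for $j\in D\cap N$, and $\tau_j=\sign\gamma_j^N$ for $j\in D\backslash N$, again by ND3. There are $2^{|D|}$ programs and $2^{|D|}$ sets $N$. Thus, each program has exactly one KKT point, which is its unique minimizer. For $\tau_j=\sign\gamma^K_j$, $j \in D$, this point is $x^K$. If no product $\gamma^K_jx^L_j$ is negative, then $x^L$ is feasible for this program, and $v(L)>v(K)$ follows. The last assertion is the case $L=K+j$.
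\end{proof}

From now on $h$ and $g$ are absent, so that $M=\R^{n,s}$ and $\gamma^K=\nabla f(x^K)$. We then speak of tight functions $f$. Tightness means that, for each $K\in\cS$, the restriction of $f$ to $\R^K$ is coercive and has exactly one critical point, that its Hessian there is nonsingular, and that this point has support $K$.

Only the values of $f$ on $\R^{n,s}$ matter here, and it suffices to define $f$ there. Indeed, let $\mathcal D$ be a family of index sets which is closed under taking subsets, and let a function $a$ be smooth on each $\R^K$, $K\in\mathcal D$. By M\"obius inversion, a smooth extension of $a$ to $\R^n$ is given by
\begin{equation}
\label{eq:ext}
x\mapsto\sum_{K\in\mathcal D}\sum_{L\subset K}(-1)^{|K\backslash L|}a(x_L).
\end{equation}

\begin{definition}[Sign pattern]
A sign pattern $\sigma$ consists of signs $\sigma_j(K)\in\{\pm1\}$ for $j\in K\in\cS$. We extend it by
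\[
\sigma_j(K)=-\sigma_j(K+j)\quad\mbox{for } j\notin K,\ |K|<s,
\]
and draw an arc $K\to L$ if
\[
K\ne L,\quad K\cup L\in\cS,\quad \sigma_j(K)=\sigma_j(L)\mbox{ for all } j\in L\backslash K.
\]
The pattern is acyclic if this digraph has no directed cycle. A function $v:\cS\to\R$ is compatible with $\sigma$ if $v(K)<v(L)$ for all arcs $K\to L$.
\end{definition}

The compatible functions form an open convex cone $V(\sigma)$, which is nonempty if and only if $\sigma$ is acyclic. Note that $K\to L$ whenever $L\subsetneq K$. The pattern of a tight function is $\sigma_j(K)=\sign x_j^K$, $j\in K$. Theorem \ref{thm:sign} says that the extended signs are those of the multipliers $\gamma_j^K$, and that
\[
v\in V(\sigma).
\]

\begin{example}[Two variables]
Let $n=s=2$. The arc $\{1\}\to\{2\}$ is present if and only if the second entry changes its sign between $x^{\{2\}}$ and $x^{\{1,2\}}$. A cycle arises exactly if both entries change their signs. Hence, 12 of the 16 patterns are acyclic. \qed
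\end{example}

\begin{lemma}[Supports and orthants]
\label{lem:orthants}
Let $\sigma$ be acyclic and $I\in\cS$. For $K\subset I$ put $\tau(K)=(\sigma_j(K))_{j\in I}$. For distinct $K,L\subset I$ we have:
\begin{itemize}
\item[(a)] if $\tau(L)$ and $\tau(K)$ agree on $K$, then $L\to K$,
\item[(b)] if $\tau(L)$ and $\tau(K)$ agree on $I\backslash K$, then $K\to L$.
\end{itemize}
Moreover, $\tau$ is a bijection from the subsets of $I$ onto $\{\pm1\}^I$.
\end{lemma}

\begin{proof}
Assertions (a) and (b) follow from $K\backslash L\subset K$ and $L\backslash K\subset I\backslash K$. If $\tau(K)=\tau(L)$, they produce a cycle. Hence, $\tau$ is injective, and thus bijective.
\end{proof}

An orientation of the edges of a cube is a \emph{unique sink orientation} if every face has exactly one sink.

\begin{proposition}[Patterns and orientations]
\label{prop:uso}
For $s=n$ the acyclic sign patterns correspond bijectively to the acyclic unique sink orientations of the cube $\{\pm1\}^n$. Here, $\tau(K)$ is the vertex whose set of incoming directions is $K$.
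\end{proposition}

\begin{proof}
Given $\sigma$ and $v\in V(\sigma)$, assign the value $v(K)$ to the vertex $\tau(K)$ and orient all edges downwards. By Lemma \ref{lem:orthants} with $I=[n]$, the incoming directions at $\tau(K)$ are those in $K$. By (b), a sink of a face has a smaller value than all other vertices of this face, so it is unique.

Conversely, let an acyclic unique sink orientation be given. By \cite{szabo:2001}, any two distinct vertices differ in some direction which is incoming for exactly one of them. Hence, every face has a unique source, each $K$ is the incoming set of exactly one vertex $\tau(K)$, and $\tau_j(K)=-\tau_j(K+j)$ for $j\notin K$. This defines a pattern. Let $K\to L$, and let the vertex $t$ agree with $\tau(L)$ on $K$ and with $\tau(K)$ elsewhere. Then $t$ lies in a face with sink $\tau(K)$. It agrees with $\tau(L)$ on $L$, so it also lies in a face with source $\tau(L)$. Thus, a directed path leads from $\tau(L)$ via $t$ to $\tau(K)$, and the pattern is acyclic.
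\end{proof}

\section{Normal forms}
\label{sec:normal}

Let $\sigma$ be acyclic, and put $\sigma_j(K)=0$ for $j\notin K$, $|K|=s$. For $u\in V(\sigma)$ and $\lambda,\varepsilon>0$ we define the multi-affine polynomial
\[
G(y)=\sum_{K\in\cS}e^{\lambda u(K)}\prod_{j\in K}\sigma_j(K)y_j\prod_{j\notin K}\left(1+\sigma_j(K)y_j\right)
\]
and the normal form
\begin{equation}
\label{eq:normal}
N_u(x)=\frac1\lambda\log\Big(G(\tanh x_1,\ldots,\tanh x_n)+\varepsilon\sum_{j=1}^n\log\cosh x_j\Big),\quad x\in\R^{n,s}.
\end{equation}

\begin{theorem}[Realization]
\label{thm:normal}
Let $C\subset V(\sigma)$ be compact and $\delta>0$. Choose $\lambda$ sufficiently large and then $\varepsilon$ sufficiently small. Then, for every $u\in C$, the function $N_u$ is well defined and tight with pattern $\sigma$, and its stationary values $v_u$ satisfy $\|v_u-u\|_\infty\le\delta$. If $C$ contains the cube $\{u \mid \|u-v\|_\infty\le\delta\}$, then $v_u=v$ for some $u\in C$.

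Consequently, a pair $(\sigma,v)$ belongs to a tight function if and only if $v\in V(\sigma)$.
\end{theorem}

\begin{proof}
Fix $I\in\cS$ and restrict $G$ to the cube $[-1,1]^I\subset\R^I$. Only the terms with $K\subset I$ survive. All limits below are uniform in $u\in C$.

\emph{Step 1: Vertices.} At the vertex $\tau(L)$ the $K$-th term vanishes unless $\tau(L)$ and $\tau(K)$ agree on $I\backslash K$. In that case $K=L$ or $K\to L$. Hence, as $\lambda\to\infty$,
\begin{equation}
\label{eq:vertex}
G(\tau(L))=2^{|I\backslash L|}e^{\lambda u(L)}(1+o(1)).
\end{equation}
Let $P_y$ be the product distribution on the vertices with mean $y$. Then $G(y)=\sum_tP_y(t)G(t)$, so $G$ is positive on the cube for large $\lambda$. Let $F$ be a face whose set of free coordinates is $D$, and let $t=\tau(K)$ be a vertex of $F$. Lemma \ref{lem:orthants} and (\ref{eq:vertex}) give:
\begin{itemize}
\item[(A)] if $K\cap D=\emptyset$, then $G(t')/G(t)\to0$ for all other vertices $t'$ of $F$,
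\item[(B)] if $j\in K\cap D$, then $G(t')/G(t)\to\infty$ for the neighbor $t'$ of $t$ in direction $j$.
\end{itemize}
Every face has a vertex of type (A), namely the one where $G$ is largest.

\emph{Step 2: Faces.} We claim that, for large $\lambda$, the restriction of $G$ to a face $F$ of positive dimension has no critical point in the relative interior of $F$. Otherwise, there are such points $y$ for a fixed $F$ along a sequence $\lambda\to\infty$, $u\in C$. Since $G$ is affine in each variable, we have:
\begin{equation}
\label{eq:flat}
G(y)\mbox{ is unchanged if one entry } y_j,\ j\in D,\mbox{ is replaced by } 1 \mbox{ or } -1.
\end{equation}
Therefore, the distribution $\pi(t)=P_y(t)G(t)/G(y)$ has mean $y$, too. Along a subsequence, $y\to\bar y$ and $\pi\to\bar\pi$. Let $\bar F$ be the face which contains $\bar y$ in its relative interior, and let $t$ be its vertex of type (A). Having mean $\bar y$, the distribution $\bar\pi$ is supported on $\bar F$. As $P_y(t)$ stays away from zero, (A) shows that $\bar\pi$ is concentrated at $t$. Hence, $\bar y=t$. Both $P_y(t)$ and $\pi(t)$ tend to one, so that
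\[
G(y)/G(t)\to1.
\]
Now we view $t$ as a vertex of $F$. If it is of type (A), we replace $y_j$ by $-t_j$ for some $j\in D$, and (\ref{eq:flat}) yields $G(y)/G(t)\to0$. Otherwise, we do the same with an index $j$ from (B) and obtain $G(y)/G(t)\to\infty$. This contradiction proves the claim. We fix a large $\lambda$.

\emph{Step 3: Critical points.} In terms of $y_j=\tanh x_j$, the critical points of $N_u$ on $\R^I$ are the solutions $y\in(-1,1)^I$ of
\begin{equation}
\label{eq:barrier}
\left(1-y_j^2\right)\partial_jG(y)+\varepsilon y_j=0,\quad j\in I.
\end{equation}
A solution exists by coercivity. An accumulation point of solutions for $\varepsilon\to0$ satisfies $(1-y_j^2)\partial_jG(y)=0$ and $y_j\partial_jG(y)\le0$ for all $j \in I$. By the first condition and Step 2, it is a vertex. By the second, it has no neighbor with a smaller value of $G$, so it equals $\tau(I)$ due to (A). At $y=\tau(I)$, $\varepsilon=0$, the Jacobian of (\ref{eq:barrier}) is diagonal with the entries $-2y_j\partial_jG(y)$, which are positive due to (B). By the implicit function theorem and the compactness of $C$, for small $\varepsilon$ the solution is unique, has a nonsingular Jacobian, and lies close to $\tau(I)$. Thus, $N_u$ is tight with pattern $\sigma$.

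\emph{Step 4: Values.} The minimum of $G$ on the cube is $G(\tau(I))$. Hence, $v_u(I)$ tends to $\frac1\lambda\log G(\tau(I))$ as $\varepsilon\to0$, and (\ref{eq:vertex}) gives $\|v_u-u\|_\infty\le\delta$. The continuous map $u\mapsto v+u-v_u$ therefore sends the cube of radius $\delta$ around $v$ into itself. By Brouwer's theorem it has a fixed point, and there $v_u=v$. The necessity of $v\in V(\sigma)$ is Theorem \ref{thm:sign}.
\end{proof}

\section{Global Morse Lemma}
\label{sec:morse}

\begin{definition}[Coordinate change]
A coordinate change is a sign-preserving bijection of $\R^{n,s}$ whose restriction to each $\R^K$, $K\in\cS$, is a smooth diffeomorphism.
\end{definition}

\begin{theorem}[Global Morse Lemma for CCOP]
\label{thm:morse}
Let $f_0$ and $f_1$ be tight. There is a coordinate change $\Phi$ with $f_1\circ\Phi=f_0$ on $\R^{n,s}$ if and only if $f_0$ and $f_1$ have the same sign pattern and the same stationary values. In particular, every tight function takes the form (\ref{eq:normal}) in suitable global coordinates.
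\end{theorem}

We shall build $\Phi$ orthant by orthant. The difficulty is that it is already prescribed near the boundary of each orthant. The following lemma takes care of this.

\begin{lemma}[Extension over an orthant]
\label{lem:extension}
Let $f_0,f_1:\R^m\to\R$ be smooth and coercive. Let $\varphi:U_0\to U_1$ be a sign-preserving diffeomorphism between open neighborhoods of $\R^{m,m-1}$ with $f_1\circ\varphi=f_0$. Suppose that each $f_i$ has exactly one KKT point $p_i$ on $\HH^m$, that $f_0(p_0)=f_1(p_1)$, and that $D^2f_i(p_i)$ is nonsingular if $p_i$ is an interior point. Then, for every $c>f_0(p_0)$, there is a diffeomorphism
\[
\Phi:\HH^m\cap\{f_0<c\}\to\HH^m\cap\{f_1<c\}
\]
with $f_1\circ\Phi=f_0$ which coincides with $\varphi$ near $\partial\HH^m$.
\end{lemma}

\begin{proof}
All level sets are taken within $\HH^m$. The point $p_i$ is the unique minimizer of $f_i$ there, and we may assume $f_i(p_i)=0$. The two functions have the same minimum on $\partial\HH^m$. Hence, either both $p_i$ are interior points (\emph{interior case}) or both are boundary points (\emph{boundary case}).

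\emph{Step 1: Descent fields.} At $x\ne p_i$ the KKT conditions fail. So there is a descent direction whose $j$-th entry is positive whenever $x_j=0$. A partition of unity gives smooth vector fields $X_i$ on $\HH^m\backslash\{p_i\}$ which point strictly inwards in this sense and satisfy $Df_i\,X_i=-1$. Both properties survive convex combinations. After shrinking $U_0$ and $U_1$, we may thus assume that $\varphi$ carries $X_0$ to $X_1$.

For a small $d\in(0,c)$ we can also arrange for a diffeomorphism $\Psi:\{f_0<d\}\to\{f_1<d\}$ which carries $f_0,X_0$ to $f_1,X_1$. In the boundary case, we choose $d$ with $\{f_i<d\}\subset U_i$ and take $\Psi=\varphi$. In the interior case, the standard Morse Lemma identifies both sets with a ball on which $f_i=\|y\|^2$. We take $X_i$ radial there and shrink $U_i$ so that it misses $\{f_i\le d\}$. Then any orthogonal map of the ball may serve as $\Psi$.

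\emph{Step 2: Reduction to an isotopy.} For $b\in(0,d)$, to be specified in Step 3, put $S_i=\{f_i=b\}\backslash\partial\HH^m$. Let $E_i(z,a)$ be the point of level $a$ on the trajectory of $X_i$ through $z\in S_i$. It is defined for $a>0$ up to the level $T_i(z)\in(b,\infty]$ at which this trajectory enters $\HH^m$. Trajectories cannot leave $\HH^m$, and lower level sets are compact. Hence, each $x$ with $f_i(x)>b$ flows to a point $\pi_i(x)\in S_i$. Since $X_i$ points strictly inwards, the set $\Omega_i=\{T_i<\infty\}$ is open and $T_i$ is continuous on it. We define
\[
\chi:\Omega_0\to\Omega_1,\quad \chi(z)=\pi_1\left(\varphi\left(E_0(z,T_0(z))\right)\right).
\]
This is a bijection with $T_1\circ\chi=T_0$. Locally, $T_0(z)$ can be replaced in the formula by a slightly smaller constant. Thus, $\chi$ is smooth, and by symmetry it is a diffeomorphism. We shall prove:
\begin{itemize}
\item[($*$)] For suitable $b$ and $\Psi$, there is a compactly supported isotopy from $\Psi:S_0\to S_1$ to a diffeomorphism $\psi$ with $\psi=\chi$ on $\{T_0<c\}$.
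\end{itemize}
Let us deduce the lemma from ($*$). We parametrize the isotopy as $\psi_a$, $a>0$, with $\psi_a=\Psi$ for $a\le b/3$ and $\psi_a=\psi$ for $a\ge2b/3$. We set
\[
\Phi\left(E_0(z,a)\right)=E_1\left(\psi_a(z),a\right),\quad a<c,
\]
and $\Phi=\Psi$ at all remaining points, whose levels are at most $b$. The bijection $\psi$ maps $\{T_0<c\}$ onto $\{T_1<c\}$, so that $\min\{T_1\circ\psi,c\}=\min\{T_0,c\}$. Hence, $\Phi$ is well defined, bijective, and preserves levels. Below the level $d$ it differs from $\Psi$ only on the trajectories through a compact subset of $S_0$, and only at levels of at least $b/3$. Thus, it equals $\Psi$ near the remaining points. These include all boundary points of level at most $b$, which occur only if $\Psi=\varphi$. Near boundary points of higher level, $\Phi=\varphi$ by the definition of $\chi$. Everywhere else $(z,a)$ are smooth coordinates. So $\Phi$ is the required diffeomorphism.

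\emph{Step 3: A smooth cross-section.} Let $\pr$ be the orthogonal projection onto $e^\perp$, where $e=(1,\ldots,1)$. It maps $\partial\HH^m$ homeomorphically onto $e^\perp$. Put $A=\pr(\{f_0\le c\})$, and take an open ball $B\supset A$ in $e^\perp$ with center $\pr(p_0)$. Choose $c'>c$ such that $f_0<c'-1$ on the part of $\partial\HH^m$ over the closure of $B$. In the boundary case, we choose a concentric open ball $B'\subset B$ such that $f_0<d$ on the part of $\partial\HH^m$ over its closure, and then $b$ so small that $\pr(\{f_0\le b\})\subset B'$. In the interior case, $b$ is arbitrary. For $\varepsilon>0$ we put
\[
\rho(x)=-\varepsilon\log\sum_{j=1}^m\exp(-x_j/\varepsilon),
\]
\[
\Sigma=\{\rho=\varepsilon\}\cap\pr^{-1}(B),\qquad W=\{x\in\HH^m\mid\rho(x)\le\varepsilon,\ f_0(x)\le c'\}.
\]
We have $\rho(x+te)=\rho(x)+t$ and $\min_jx_j-\varepsilon\log m\le\rho(x)\le\min_jx_j$. Therefore, $\Sigma$ is a smooth graph over $B$ in the interior of $\HH^m$, and it approaches $\partial\HH^m$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the above bounds on $f_0$ persist on $\Sigma$, and $W\subset U_0$. If $\varepsilon\to0$ and $x\to\bar x\in\partial\HH^m$, each accumulation point of $\nabla\rho(x)$ is a convex combination of the $e_j$ with $\bar x_j=0$. By compactness, there is $\alpha>0$ such that for all small $\varepsilon$
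\[
D\rho\,X_0\ge\alpha\quad\mbox{on } W\cap\{f_0\ge b\}.
\]
Hence, a trajectory meets $\Sigma_+=\Sigma\cap\{f_0>b\}$ at most once, and transversally. Followed backwards from $\Sigma_+$, it stays in $W$ and reaches $\partial\HH^m$ within the time $\varepsilon(1+\log m)/\alpha$, provided that this number is less than one. We fix such an $\varepsilon$. Then $\pi_0$ embeds $\Sigma_+$ as an open subset of $\Omega_0$. If $T_0(z)<c$, the trajectory from $\partial\HH^m$ to $z$ starts in $W$, and one of two things happens:
\begin{itemize}
\item[(I)] it meets $\Sigma_+$ at a point over $A$,
\item[(II)] it misses $\Sigma_+$ and lies entirely in $W$.
\end{itemize}

\emph{Step 4: Proof of ($*$).} In the interior case, $W$ misses $\{f_0\le d\}$. Hence, $\Sigma_+=\Sigma$, and (II) does not occur. So $\{T_0<c\}$ lies in a smoothly embedded closed $(m-1)$-disc in $\Omega_0$. Both $\Psi$ and $\chi$ embed this disc into the sphere $S_1$. After composing $\Psi$ with a reflection if necessary, the embeddings have the same orientation, and for $m=1$ they coincide. The disc theorem states that two equally oriented embeddings of a closed $k$-disc into a connected oriented $k$-manifold without boundary are ambient isotopic, see Theorem 3.1 in Chapter 8 of \cite{hirsch:1976}. This gives ($*$).

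In the boundary case, we take a radial isotopy of $B$, starting at the identity and compactly supported in $B\backslash\pr(\{f_0\le b\})$, which moves $A$ into $B'$. We transfer it to $\Sigma_+$, then by $\pi_0$ to $\Omega_0$, and extend it by the identity to an isotopy $\kappa_t$, $t\in[0,1]$, of $S_0$. Likewise, $\chi\circ\kappa_t\circ\chi^{-1}$ extends by the identity to an isotopy $\kappa'_t$ of $S_1$. Let $T_0(z)<c$. Then the trajectory from $\partial\HH^m$ to $\kappa_1(z)$ lies in $U_0$. Indeed, under (II) we have $\kappa_1(z)=z$. Under (I), it runs within $W$ to a point of $\Sigma$ over $B'$, and from there within $\{f_0<d\}$. It follows that $\varphi(\kappa_1(z))=\chi(\kappa_1(z))$. Hence, the isotopy $(\kappa'_t)^{-1}\circ\varphi\circ\kappa_t$ starts at $\Psi$ and ends at a map which sends $z$ to $\chi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:morse}]
A coordinate change with $f_1\circ\Phi=f_0$ matches the critical points on each $\R^K$, which proves necessity. For sufficiency, we construct $\Phi$ on $\R^{n,m}$ by induction on $m$, starting with $\Phi(0)=0$. The subspaces $\R^I$ with $|I|=m$ can be treated separately. So let $I=[m]$, and let $\Phi$ be given on $Z=\R^{m,m-1}$.

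\emph{Step 1: Extension near $Z$.} On the hyperplanes $\{x_j=0\}$, $j\ne k$, we can write $\Phi_k(x)=x_k\exp a_k(x)$, where $a_k$ is smooth on each of them. This follows from Hadamard's lemma, since $\Phi$ is a sign-preserving diffeomorphism there. We extend $a_k$ by (\ref{eq:ext}) and obtain a smooth sign-preserving extension $\widetilde\Phi$ of $\Phi$ to $\R^m$. At a point with $x_j=0$ its Jacobian is block triangular, with an invertible block along the hyperplane and with $\partial_j\widetilde\Phi_j>0$. Moreover, $\widetilde\Phi$ maps the closed set $Z$ homeomorphically onto itself. Hence, it is a diffeomorphism between open neighborhoods of $Z$.

\emph{Step 2: Adjusting the levels.} We use the path method of \cite{moser:1965}. Put $\widetilde f=f_1\circ\widetilde\Phi$ and $F_t=(1-t)f_0+t\widetilde f$, $t\in[0,1]$. All $F_t$ agree on $Z$, and we claim that $\nabla F_t\ne0$ there. Let $x\in Z$ have support $K$. If $x\ne x^K$, then already the derivative of $F_t$ along $\R^K$ is non-zero. If $x=x^K$, then $\Phi(x)$ is the M-stationary point of $f_1$ with support $K$, and for $j\in I\backslash K$ we get
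\[
\partial_j\widetilde f(x)=\exp(a_j(x))\,\partial_jf_1(\Phi(x)).
\]
This number and $\partial_jf_0(x)$ both have the sign $\sigma_j(K)$, which proves the claim. The vector field $(f_0-\widetilde f)\nabla F_t/\|\nabla F_t\|^2$ is thus defined near $Z$, and it vanishes on $Z$. Its flow $\Theta_t$ exists near $Z$ for $t\in[0,1]$, fixes $Z$ pointwise, preserves signs, and satisfies $F_t\circ\Theta_t=f_0$. So $\varphi=\widetilde\Phi\circ\Theta_1$ is a sign-preserving diffeomorphism between neighborhoods of $Z$ which extends $\Phi$, and $f_1\circ\varphi=f_0$.

\emph{Step 3: Filling the orthants.} A KKT point of $f_i$ on the orthant with sign vector $\tau$ is M-stationary, and $x^K$ is such a KKT point if and only if $\tau(K)=\tau$. By Lemma \ref{lem:orthants}, there is exactly one such $K$, and it is the same for $f_0$ and $f_1$. Thus, Lemma \ref{lem:extension} applies to every orthant with $c=v(\emptyset)+2$. The resulting maps agree with $\varphi$ near $Z$. Together they form a sign-preserving diffeomorphism $\Phi':\{f_0<c\}\to\{f_1<c\}$ in $\R^m$ with $f_1\circ\Phi'=f_0$.

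\emph{Step 4: High levels.} There is no M-stationary point above the level $v(\emptyset)$. There, the vector field $Y_i$ with the entries $x_j^2\,\partial_jf_i/\sum_k(x_k\,\partial_kf_i)^2$ is smooth, is tangent to all coordinate hyperplanes, and satisfies $Df_i\,Y_i=1$. By a partition of unity we modify $Y_1$, keeping these properties, so that $\varphi$ carries $Y_0$ to $Y_1$ near $Z$. By coercivity, the flows $\Lambda_i^t$ exist as long as the level exceeds $v(\emptyset)$. Choose a smooth function $t(a)$ with $t(a)=0$ for $a\le c-1$ and $c-1\le a-t(a)<c$ for $a\ge c-1$. Then
\[
x\mapsto\Lambda_1^{t}\left(\Phi'\left(\Lambda_0^{-t}(x)\right)\right),\quad t=t(f_0(x)),
\]
is a sign-preserving diffeomorphism of $\R^m$, whose inverse is given by the symmetric formula. It carries $f_0$ to $f_1$ and equals $\Phi$ on $Z$. This completes the induction. The last assertion follows from Theorem \ref{thm:normal}.
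\end{proof}

Next, we let the stationary values move.

\begin{definition}[Nondegenerate homotopy]
A smooth family $f_t$, $t\in[0,1]$, is a nondegenerate homotopy if each $f_t$ is coercive on $\R^{n,s}$, and the M-stationary points of all $f_t$ are nondegenerate and lie in a common bounded set.
\end{definition}

\begin{theorem}[Homotopy classes]
\label{thm:homotopy}
A nondegenerate homotopy which starts at a tight function consists of tight functions with the same sign pattern. Conversely, any two tight functions with the same sign pattern are joined by a nondegenerate homotopy. Hence, the homotopy classes of tight functions correspond bijectively to the acyclic sign patterns.
\end{theorem}

\begin{proof}
Fix $K\in\cS$. The pairs $(t,x)$, where $x$ is critical for $f_t$ on $\R^K$, form a compact set. By ND3, each such $x$ has support $K$. By ND4 and the implicit function theorem, this set is a covering of $[0,1]$. If $f_0$ is tight, it is a single arc, along which no sign changes.

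For the converse, let $f_0,f_1$ have the pattern $\sigma$ and the stationary values $v^0,v^1$. We apply Theorem \ref{thm:normal} to a compact convex set $C\subset V(\sigma)$ containing small cubes around $v^0$ and $v^1$. It provides $u^0,u^1\in C$ such that $N_{u^i}$ has the stationary values $v^i$. The segment from $u^0$ to $u^1$ gives a nondegenerate homotopy of normal forms. By Theorem \ref{thm:morse}, it remains to join a tight function $f$ with $f\circ\Phi$, where $\Phi$ is a coordinate change. The coordinate changes $\Phi_t(x)=\Phi(tx)/t$ and their inverses extend smoothly to $t=0$ on each $\R^K$. The limit $\Phi_0$ is given by a positive diagonal matrix, which we join linearly with the identity. Composing $f$ with this path, we get tight functions whose M-stationary points move continuously. Finally, (\ref{eq:ext}) extends all these families to $\R^n$, and functions which agree on $\R^{n,s}$ are joined linearly.
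\end{proof}

\section{Hidden convexity}
\label{sec:convex}

\begin{definition}[Convexifiability]
A tight function $f$ is convexifiable if there are a coordinate change $\Phi$ and a smooth $\theta:\R\to\R$ with $\theta'>0$, such that $\theta\circ f\circ\Phi$ is the restriction of a smooth strictly convex function on $\R^n$.
\end{definition}

Given $\sigma$ and $v$, we look for vectors $\xi^K,\eta^K\in\R^n$, $K\in\cS$, where $\xi^K$ has support $K$ and the signs $\sigma_j(K)$, $j \in K$, and where $\eta^K$ vanishes on $K$, such that
\begin{equation}
\label{eq:system}
\sum_{j\in L\backslash K}\eta_j^K\xi_j^L<0\quad\mbox{for all } K\ne L \mbox{ in } \cS \mbox{ with } v(L)\le v(K).
\end{equation}

\begin{lemma}[Convex interpolation]
\label{lem:interpolation}
Let $\sigma$ be any pattern and $v:\cS\to\R$ any function for which (\ref{eq:system}) is solvable. Then, for large $\lambda$, there is a strictly convex tight function with pattern $\sigma$ and stationary values $e^{\lambda v(K)}$.
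\end{lemma}

\begin{proof}
Put $q_K(x)=e^{\lambda v(K)}\left(1+\lambda\langle\eta^K,x\rangle\right)+\varepsilon\|x-\xi^K\|^2$. For large $\lambda$ and then small $\varepsilon>0$ we have
\[
q_K(\xi^L)<e^{\lambda v(L)}=q_L(\xi^L),\quad K\ne L.
\]
This follows from (\ref{eq:system}) if $v(L)\le v(K)$, and from the exponential growth otherwise. The function $\max_Kq_K(x)-\varepsilon\|x\|^2$ is convex and piecewise affine, and it is affine near each $\xi^L$. We convolve it with an even mollifier of small support and add $\varepsilon\|x\|^2$ again. The result is smooth, strongly convex, and equal to $q_L$ near $\xi^L$. Hence, $\xi^L$ is its only critical point on $\R^L$.
\end{proof}

\begin{theorem}[Characterization of convexifiability]
\label{thm:convex}
A tight function $f$ with pattern $\sigma$ and stationary values $v$ is convexifiable if and only if (\ref{eq:system}) is solvable.
\end{theorem}

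\begin{proof}
Neither $\theta$ nor $\Phi$ changes the pattern or the order of the stationary values. For a strictly convex function, the M-stationary points and their gradients solve (\ref{eq:system}) by the gradient inequality. Conversely, we apply Theorem \ref{thm:morse} to $e^{\lambda f}$ and the function from Lemma \ref{lem:interpolation}.
\end{proof}

Already the convex problems fall into many homotopy classes. We call a pattern \emph{lexicographic} if $\sigma_l(L)=\sigma_l(L\cap[l])$ for all $l\in L\in\cS$. There are $2^{|\cS|-1}$ such patterns.

\begin{lemma}[Lexicographic patterns]
\label{lem:lex}
Every lexicographic pattern belongs to a strictly convex tight function.
\end{lemma}

\begin{proof}
Put $v(K)=-\sum_{j\in K}2^{-j}$ and $\xi_j^K=\sigma_j(K)$ for $j\in K$. For $j\notin K$ put $\eta_j^K=-3^{-j}\sigma_j((K\cap[j])+j)$ if $(K\cap[j])+j\in\cS$, and $\eta_j^K=0$ otherwise. Let $K\ne L$ and $v(L)\le v(K)$. Then the least index $l$ in which $K$ and $L$ differ belongs to $L$, and $(K\cap[l])+l=L\cap[l]$. The sum in (\ref{eq:system}) is thus at most $-3^{-l}+\sum_{j>l}3^{-j}<0$, and Lemma \ref{lem:interpolation} applies.
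\end{proof}

\begin{theorem}[Thresholds for convexity]
\label{thm:threshold}
Let $1\le s\le n-1$.
\begin{itemize}
\item[(a)] All tight functions are convexifiable if and only if $s=1$.
\item[(b)] All homotopy classes of tight functions contain a strictly convex function if and only if $s\le2$.
\end{itemize}
\end{theorem}

\begin{proof}
For $s=1$, system (\ref{eq:system}) is solved by $\xi^{\{j\}}=\sigma_j(\{j\})e_j$ and $\eta_j^K=-\sigma_j(\{j\})$, $j\notin K$. Moreover, every pattern is lexicographic. Let $s=2$ and $\sigma$ be acyclic. We renumber the variables so that $\{i\}\to\{j\}$ implies $i<j$. For $i<j$ the absence of the arc $\{j\}\to\{i\}$ means $\sigma_i(\{i,j\})=\sigma_i(\{i\})$, so $\sigma$ is lexicographic. The \emph{if}-parts now follow from Theorems \ref{thm:homotopy} and \ref{thm:convex} and Lemma \ref{lem:lex}.

For the \emph{only if}-parts, we consider patterns with $\sigma_j(T)=1$ for all $j\in T\in\cS$, except for some pairs $(T,j)$ with $|T|=s$, at most one for each $T$. Their arcs are
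\begin{equation}
\label{eq:arcs}
K\to L\ \mbox{ for } L\subsetneq K,\qquad T-j\to L\ \mbox{ for exceptional } (T,j)\mbox{ and } j\in L\subsetneq T.
\end{equation}
To see this, let $K\to L$ and $j\in L\backslash K$. Then exactly one of the pairs $(L,j)$ and $(K+j,j)$ is exceptional. If it were the first, we would have $K+j\subsetneq L$, and for another index $k\in L\backslash K$ neither $(L,k)$ nor $(K+k,k)$ would be exceptional. So it is the second, and $K\cup L\in\cS$ forces $L\subsetneq K+j$. We put $A=[s+1]$.

(a) For $s\ge2$, let $(A-1,3)$ be the only exceptional pair. Put $v(K)=-|K|$, except for $v(A\backslash\{1,3\})=-s+\frac12$ and $v(A-3)=-s+\frac14$. By (\ref{eq:arcs}), $v$ is compatible, so Theorem \ref{thm:normal} provides a tight function. Now take $K=A-3$ and $L=A-1,\,A-2$ in (\ref{eq:system}). It follows that $\xi_3^{A-1}$ and $\xi_3^{A-2}$ have the same sign, contrary to the pattern.

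(b) For $s\ge3$, let the exceptional pairs be
\[
(A-1,2),\quad(A-2,1),\quad(A-3,4),\quad(A-4,3).
\]
Put $v(K)=-|K|$, except for the value $-s+\frac12$ at $A\backslash\{1,2\}$ and $A\backslash\{3,4\}$. By (\ref{eq:arcs}), $v$ is compatible, so the pattern is acyclic. Consider any tight function with this pattern, and choose $j\in[4]$ such that $A-j$ has the largest stationary value. With $K=A-j$, system (\ref{eq:system}) requires the three numbers $\xi_j^{A-i}$, $i\in[4]-j$, to have the same sign. But exactly one of them is negative.
\end{proof}

\begin{remark}[Number of classes]
For $s=2$ a pattern amounts to the $n$ signs $\sigma_j(\{j\})$ and an arbitrary loopless digraph on the singletons. By the above proof, the pattern is acyclic as soon as this digraph is. Hence, there are exactly $2^na_n$ homotopy classes, where $a_n=1,3,25,543,\ldots$ counts the acyclic digraphs on $[n]$. \qed
\end{remark}

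The counterexamples in Theorem \ref{thm:threshold} exploit pairs $K,L$ whose union is too large for the sign rule. There is also a metric obstruction, which persists for functions that are tight at all sparsity levels.

\begin{theorem}[Large minimal obstructions]
\label{thm:obstruction}
For every even $n\ge6$ there is a function on $\R^n$ which is tight for all $s$ and not convexifiable for any $s\ge3$, although its restriction to each coordinate hyperplane is convexifiable at all sparsity levels.
\end{theorem}

\begin{proof}
Write $n=2w+2$ and $[n]=[2w]\cup\{a,b\}$. We split supports as $K=S\cup T$ and $L=S'\cup T'$ with $S,S'\subset[2w]$ and $T,T'\subset\{a,b\}$. Consider the cyclic sequence
\[
S_1,\ldots,S_{4w}=\{1\},\{1,2\},\{2\},\{2,3\},\ldots,\{2w\},\{2w,1\}.
\]
Let $Q_r$ be the open quadrant of $\R^{\{a,b\}}$ with polar angles between $(r-1)\pi/2$ and $r\pi/2$. Let $q(S_r)$ be its sign vector, and $q(S)=(1,1)$ for all other $S$. Put $v_0(S)=-5|S|$, except for $v_0(S_r)=-8$ if $r$ is even. For $s=n$ we define
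\[
\sigma_j(K)=1,\ j\in S,\qquad\sigma_j(K)=q_j(S),\ j\in T,\qquad v(K)=v_0(S)-2|T|.
\]
For $S'\subsetneq S$ the difference $v_0(S')-v_0(S)$ is 3 if the two sets are neighbors in the cycle, and at least 5 otherwise. Hence, $K\ne L$, $S'\subset S$, and $v(L)\le v(K)$ leave two possibilities:
\begin{itemize}
\item[(1)] $S'=S$ and $T'\not\subset T$,
\item[(2)] $S'$ and $S$ are neighbors in the cycle, $T=\emptyset$, and $T'=\{a,b\}$.
\end{itemize}
An arc $K\to L$ requires $S'\subset S$ and $q_j(S')=-q_j(S)$ for all $j\in T'\backslash T$. This fails under (1), and also under (2), because neighboring quadrants share a sign. So $v\in V(\sigma)$, and Theorem \ref{thm:normal} gives a function which is tight for $s=n$, hence for all $s$.

Suppose that (\ref{eq:system}) is solvable for some $s\ge3$. Let $z_r$ be the $\{a,b\}$-part of $\xi^{S_r\cup\{a,b\}}$ for odd $r$, and of $-\eta^{S_r}$ for even $r$. Then $z_r\in Q_r$, where for even $r$ we use (\ref{eq:system}) with $K=S_r$ and $L=S_r+a,\,S_r+b$. The inequalities of type (2) say that $\langle z_r,z_{r+1}\rangle>0$ all around the cycle. Thus, the polar angle grows by less than $\pi/2$ in each of the $4w$ steps. But its total growth is $2\pi w$, a contradiction.

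Now we delete one variable. If it belongs to $[2w]$, the remaining $S_r$ form a path. We choose $z(S_r)\in Q_r$ with the polar angle $(r-1)\pi/2+\alpha_r$, where $\alpha_r\in(0,\pi/2)$ decreases strictly along the path. Then neighbors have a positive inner product. For all other $S$ we take $z(S)=q(S)$. If $a$ or $b$ is deleted, (2) does not occur, and we take $z=q$ throughout. Omitting the deleted entry, we put
\[
\xi^K=\sum_{j\in S}e_j+z(S)_T,\qquad \eta^K=-\mu\sum_{j\in[2w]\backslash S}e_j-z(S)_{\{a,b\}\backslash T}.
\]
For large $\mu$, the sum in (\ref{eq:system}) is negative whenever $S'\not\subset S$. Under (1) it equals $-\|z(S)_{T'\backslash T}\|^2<0$, and under (2) it equals $-\langle z(S),z(S')\rangle<0$. Theorem \ref{thm:convex} completes the proof.
\end{proof}

\begin{remark}[Open cases]
Theorem \ref{thm:obstruction} concerns fixed stationary values. We do not know whether, for $s=n$, every homotopy class contains a strictly convex function. Also, in the presence of $h$ and $g$ we have established only the sign rule, not a classification. \qed
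\end{remark}

\end{document}
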